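\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Identifiability of Nonlinear Structural Hawkes Processes\\ under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When events are logged in coarse time bins, a cause and its effect often share a bin, and time order cannot tell them apart. Qiao et al.\ (2023) showed that structural Hawkes processes still identify such instantaneous effects, provided that the intensities are linear, faithfulness holds and no common cause is hidden. We remove these three assumptions together. In our model each count is Poisson with intensity $\psi_v(f_v(\text{parents})+U_v)$. The link $\psi_v$, the mechanism $f_v$ and the joint law of the nonnegative hidden inputs $U_v$ are unknown, so every pair of event types may be confounded. Suppose that the intensities stay positive when the hidden inputs vanish. For convex, log-concave links and hidden inputs with tails lighter than Poisson, we prove that the law of the counts determines the whole causal graph, whatever the mechanisms are. For the identity link, the hidden inputs may have any law. The graph is then identifiable for a broad class of mechanisms, including polynomial, saturating and ReLU mechanisms, and for arbitrary mechanisms outside at most one value of a linear coefficient per edge. Known links also make the law of the hidden inputs identifiable. An example shows that the positivity condition cannot be dropped.
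\end{abstract}

\section{Introduction}

Alarm logs, transaction records and spike trains are usually stored as counts of each event type in consecutive time bins. An analyst who looks for root causes in such data has to orient causal relations inside a bin, where Granger causality says nothing. Qiao et al.\ \cite{qiao2023} introduced \emph{structural Hawkes processes} (SHPs) for this purpose. Their main theorem \cite[Theorem 3]{qiao2023} states that the instantaneous causal graph of an SHP is identifiable under causal faithfulness and causal sufficiency. The intensities in their model are linear, and they leave more general intensities to future work.

Real systems tend to violate linearity and causal sufficiency at the same time. Consider two alarms that both respond to an unrecorded traffic load $U$, and suppose that the first triggers the second with a saturating effect:
\[
X\sim\Pois(1+U),\qquad Y\sim\Pois\bigl(1+\gamma\min(X,3)+\gamma U\bigr).
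\]
Without $U$, the cause would be recognized as the variable with a Poisson marginal. With $U$, neither marginal is Poisson. The overdispersion of the cause is $\Var(U)$, and that of the effect is $\gamma^2\Var(\min(X,3)+U)$. For small $\gamma$, ranking by overdispersion therefore reverses the edge. It is not even clear that an edge can be detected, since a confounder with an unknown law might explain all of the dependence. This leads to two questions: 1) How can an SHP accommodate nonlinear mechanisms and hidden causes without a parametric model of either? 2) Does the observed law still determine the instantaneous causal structure?

For the first question, we let each intensity depend on its parents through an unknown function, and on a hidden input that may be arbitrarily dependent across event types. Our answer to the second rests on one asymmetry that survives confounding: \emph{an event type has no children exactly when its count, given all other counts, is a mixture of Poisson laws.} Under a positivity condition, we prove this and deduce identifiability of the full graph in three settings.
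\begin{itemize}
\item The mechanisms are arbitrary, the links are unknown but convex and log-concave, and the hidden inputs have tails lighter than Poisson (Theorem~\ref{thm:main}).
\item The link is the identity, the hidden inputs have any law, possibly with no finite moments, and the mechanisms satisfy a regularity condition at large counts (Theorem~\ref{thm:main}).
\item The link is the identity, both the mechanisms and the hidden inputs are arbitrary, and each edge avoids one value of a linear coefficient (Theorem~\ref{thm:generic}).
\end{itemize}
These conditions are imposed on the true model only, and not on the models that compete with it. The theorem of \cite{qiao2023} follows as a special case (Corollary~\ref{cor:linear}).

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the model and a score for learning it. Section~\ref{sec:ident} states the identifiability results, and Section~\ref{sec:examples} illustrates their reach and their limits. Complete proofs are in the supplementary material.

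\section{Related Work}\label{sec:related}

Our results belong to two lines of research, on point processes and on causal discovery from counts.

\paragraph{Point processes.}
Linear Hawkes processes \cite{hawkes1971} have integer-valued autoregressions as their discrete-time counterparts \cite{kirchner2016}. Nonlinear versions pass the excitation through a link function \cite{bremaud1996}. Convex, log-concave links are a standard choice because they make the log-likelihood concave \cite{paninski2004}. Hidden causes have recently been studied for linear Hawkes processes. Jin and Huang \cite{jin2026} recover latent subprocesses from rank constraints on lagged covariances, under rank faithfulness and path conditions, as the bin width shrinks. Jung and Lee \cite{jung2026} obtain local identification from integrated cumulants in the presence of a common signal.

\paragraph{Learning causal structure from counts.}
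Under causal sufficiency, much more than \cite[Theorem 3]{qiao2023} is known. Poisson DAGs with general rate functions are identifiable without faithfulness \cite{park2015,park2019}, and related results hold for conditionally parametric \cite{bodik2023} and semiparametric \cite{song2026} families. The closest successor of \cite{qiao2023} is the work of Gao, Cai and Hara \cite{gao2026}, who identify linear Poisson thinning models with general, mutually independent count noise. Their noise need not be a Poisson mixture, so our theorems do not contain theirs. All of these results exclude hidden confounders.

For binomial thinning, identifiability was studied in \cite{qiao2024,xiang2024}. Qiao et al.\ \cite{qiao2026} add latent confounders to that model and characterize the identifiable local structures on three variables. Zhang and Li \cite{zhang2026} handle confounding in count data by means of interventions. To our knowledge, no earlier result identifies the full graph of a nonparametric Poisson model from observational data when every pair of variables may be confounded.

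Several of our tools are borrowed. We follow the usual scheme of characterizing sinks and removing them one at a time, as in \cite{gao2026,song2026}. The unknown link imitates the post-nonlinear model \cite{zhang2009}. Reading a function off the edge of a support goes back to frontier estimation \cite{aigner1968}, and tails have been used for identification in other models \cite{chamberlain1986,gnecco2021}. Lemma~\ref{lem:carleman} is a classical type of uniqueness statement, due to Carleman and Fuchs (see \cite{fuchs1946,boas1954}). The new ingredient is Theorem~\ref{thm:pair}, which makes the sink characterization valid under confounding.

\section{Confounded Nonlinear Structural Hawkes Processes}\label{sec:model}

We first recall the linear model and then extend it. Throughout, $\V$ is a finite set of event types, $\N=\{0,1,\dots\}$, and $p(k;\lambda)=e^{-\lambda}\lambda^k/k!$ with $0^0=1$.

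\subsection{Structural Hawkes Processes}

Let $X_{v,t}$ count the events of type $v$ in bin $t$. In an SHP, this count is conditionally Poisson. Its mean is an affine function of the earlier counts and of the current counts of the parents $\Pa_v$ in a directed acyclic graph (DAG) $\G$. The identifiability theory of \cite{qiao2023} concerns the instantaneous part,
\begin{equation}\label{eq:linear}
X_v\mid X_{\Pa_v}\sim\Pois\Bigl(\mu_v+\sum_{v'\in\Pa_v}\alpha_{v',v}X_{v'}\Bigr),\qquad v\in\V,
\end{equation}
where $\alpha_{v',v}>0$, $\mu_v\ge0$, and $\mu_v>0$ at every root.

\subsection{Design of the Confounded Nonlinear Process}

\begin{definition}[Instantaneous model]\label{def:model}
A \emph{model} $\M=(\G,\psi,f,\nu)$ consists of
\begin{itemize}
\item a DAG $\G$ on $\V$;
\item continuous, strictly increasing \emph{links} $\psi_v:I_v\to[0,\infty)$, where $I_v\subseteq\mathbb{R}$ is an interval unbounded above;
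\item \emph{mechanisms} $f_v:\N^{\Pa_v}\to I_v$, each of which depends on all of its arguments;
\item the law $\nu$ of a \emph{hidden input} $(U_v)_{v\in\V}\in[0,\infty)^{\V}$, where each $U_v$ has essential infimum $0$.
\end{itemize}
The observed counts have the law
\begin{equation}\label{eq:law}
P(x)=\int\prod_{v\in\V}p\bigl(x_v;\psi_v(f_v(x_{\Pa_v})+u_v)\bigr)\,\nu(du),\qquad x\in\N^{\V}.
\end{equation}
The \emph{floor} of $v$ is $b_v=\psi_v\circ f_v$. It is the intensity when the hidden input is silent.
\end{definition}

The value $0$ of the essential infimum is only a normalization, since a constant can be moved from $U_v$ to $f_v$. The coordinates of the hidden input may be arbitrarily dependent, so they can summarize any number of hidden common causes. The mechanisms may be inhibitory, non-monotone and interacting. The \emph{identity link} is $\psi_v(r)=r$ on $[0,\infty)$. Model \eqref{eq:linear} has identity links, affine mechanisms and no hidden input.

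\begin{definition}[Confounded nonlinear SHP]\label{def:process}
In each bin $t=1,\dots,K$, a nonnegative hidden vector $(U_{v,t})_{v\in\V}$ is drawn first. Its law may depend on all earlier counts and hidden vectors. The counts are then drawn in a topological order of a DAG. Given everything drawn before,
\[
X_{v,t}\sim\Pois\bigl(\psi_v(f_{v,t}(X_{\Pa_v,t},\mathbf{X}_{<t})+U_{v,t})\bigr),
\]
where $\mathbf{X}_{<t}$ collects the earlier counts. Given any value of $\mathbf{X}_{<t}$ of positive probability, each $U_{v,t}$ is required to have essential infimum $0$.
\end{definition}

The hidden process can thus be nonstationary, have long memory and react to observed events with a lag. Given $\mathbf{X}_{<t}=\xi$, the counts in bin $t$ follow Definition~\ref{def:model}, with the edges on which the functions $f_{v,t}(\cdot,\xi)$ depend. We call this \emph{the model at $\xi$}.

\subsection{Learning of the Causal Structure}

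As in \cite{qiao2023}, a graph can be selected with an $\ell_0$ penalty. For a DAG $\mathcal{H}$ with $|\mathcal{H}|$ edges, let $\mathcal{P}(\mathcal{H})$ be the set of laws of all models with identity links whose graph is a subgraph of $\mathcal{H}$. Given the empirical mass function $P_n$ of $n$ independent draws from \eqref{eq:law}, we minimize
\begin{equation}\label{eq:score}
\mathcal{S}_n(\mathcal{H})=\inf_{P'\in\mathcal{P}(\mathcal{H})}\|P_n-P'\|_2+n^{-1/4}|\mathcal{H}|.
\end{equation}
Corollary~\ref{cor:learning} shows that this score is consistent, although it restricts neither the mechanisms nor the hidden input. We make no claim about its computational cost.

\section{Identifiability}\label{sec:ident}

We now turn to the second question. The following assumption is the nonlinear form of a positive immigration intensity. It does not ask for a uniform lower bound.

\begin{assumption}\label{as:pos}
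$b_v(x)>0$ for every $v\in\V$ and $x\in\N^{\Pa_v}$.
\end{assumption}

Our conditions use one notion for each ingredient of the model.

\begin{definition}[Regular links, tail index, tame functions]\label{def:notions}
\leavevmode
\begin{enumerate}
\item A link $\psi$ is \emph{regular} if, on the interval where it is positive, it is continuously differentiable, $\psi'>0$, and $\log\psi$ is concave.
\item The \emph{tail index} of a random variable $U\ge0$ is
\[
\beta(U)=\liminf_{\theta\to\infty}\ \theta^{-1}\log\bigl(1+\log\E e^{\theta U}\bigr)\in[0,\infty].
\]
\item A function $h:\N\to\mathbb{R}$ is \emph{tame} if there are an integer $n_0\ge1$ and bounded holomorphic functions $F_1$ and $F_2\not\equiv0$ on $\{\Re z>n_0\}$ such that $F_2(k)h(k)=F_1(k)$ for all integers $k>n_0$.
\end{enumerate}
\end{definition}

The identity, softplus and exponential links are regular and convex, and the sigmoid link is regular. Tails lighter than Poisson have index $0$. Tameness concerns large counts only, so any finite number of values of a tame function can be chosen freely. Section~\ref{sec:examples} gives details.

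We begin with two variables. The backward model that we have to exclude is much larger than the one in \cite[Theorem 2]{qiao2023}.

\begin{definition}[Confounded pair and backward model]\label{def:pair}
A \emph{confounded pair} with link $\psi$ and mechanism $h$ is given by
\begin{equation}\label{eq:pair}
X\mid\Lambda,U\sim\Pois(\Lambda),\qquad Y\mid X,\Lambda,U\sim\Pois\bigl(\psi(h(X)+U)\bigr),
\end{equation}
where $(\Lambda,U)$ has any joint law with $U\ge0$ and $\Lambda\ge\lambda_0$ for some constant $\lambda_0>0$. Here $h$ may be constant. A \emph{backward model} is a family $(m_y)_{y\in\N}$ of finite measures on $[0,\infty)$ with
\begin{equation}\label{eq:backward}
\Pr(X=k,Y=y)=\int p(k;\lambda)\,m_y(d\lambda),\qquad k,y\in\N.
\end{equation}
A function $h:\N\to[0,\infty)$ is \emph{exceptional} if some confounded pair with the identity link and mechanism $h$ has a backward model.
\end{definition}

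Every model with the graph $Y\to X$ yields a backward model. So does every model that explains the dependence by confounding alone. Constant functions are exceptional, as the choice $\Lambda=1$, $U=0$ shows.

\begin{theorem}\label{thm:pair}
\leavevmode
\begin{enumerate}
\item[(i)] Let a confounded pair have a regular link with $\psi(h(k))>0$ for all $k$. Suppose that $U$ is bounded or that $\psi$ is convex. If a backward model exists, then $|h(k+1)-h(k)|\le\beta(U)$ for every $k\in\N$.
\item[(ii)] Every tame exceptional function is constant.
\item[(iii)] If $h$ and $k\mapsto h(k)+ak$ are both exceptional, then $a=0$.
\end{enumerate}
\end{theorem}

Two different arguments are involved. For (i), a backward model would force the probabilities of $\{X=k,Y\ge y\}$ and $\{X=k+1,Y\ge y\}$ to agree up to a logarithmic factor, whereas a step of $h$ separates them by more. For (ii) and (iii), we extend the probabilities from integer to complex $k$ and then let $k\to-\infty$. In that limit only the smallest value of $\Lambda$ is visible, and it is the same in both directions.

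To pass to many variables, define a \emph{section} of an edge $s\to c$ as a function $k\mapsto f_c(k,w)$, where $k$ is the count of $s$ and the counts $w$ of the other parents are fixed. The \emph{strength} of the edge is
\[
\alpha_{s,c}=\sup_{k,w}|f_c(k+1,w)-f_c(k,w)|\in(0,\infty].
\]
In the linear model \eqref{eq:linear} this is the usual edge weight. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\M=(\G,\psi,f,\nu)$ satisfy Assumption~\ref{as:pos}, and let every edge $s\to c$ of $\G$ satisfy at least one of the following conditions:
\begin{enumerate}
\item[(C1)] $\psi_c$ is regular and $U_c$ is bounded;
\item[(C2)] $\psi_c$ is regular and convex, and $\alpha_{s,c}>\beta(U_c)$;
\item[(C3)] $\psi_c$ is the identity and the edge has a nonconstant tame section.
\end{enumerate}
Let $\hat\M=(\hat\G,\hat\psi,\hat f,\hat\nu)$ be any model with the same observed law. Then $\hat\G=\G$ and $\hat b_v=b_v$ for all $v$. If moreover $\hat\psi=\psi$, then $\hat f=f$ and $\hat\nu=\nu$.
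\end{theorem}

When $\beta(U_c)=0$, the inequality in (C2) holds for every edge into $c$, so the mechanism is unrestricted. Condition (C3) leaves the hidden input unrestricted instead. No condition limits the graph or the pattern of confounding. With known links the entire model is identified, and with it every interventional distribution.

For the identity link, the mechanisms and the hidden input can both be arbitrary, at the price of one excluded number per edge.

\begin{theorem}\label{thm:generic}
Fix a DAG $\G$ and arbitrary functions $g_v:\N^{\Pa_v}\to(0,\infty)$. For each edge $s\to c$ there is a number $a^*_{s,c}$, depending only on $g_c$ and $s$, with the following property. If $a_{s,c}\ge0$ and $a_{s,c}\ne a^*_{s,c}$ on every edge, then the conclusions of Theorem~\ref{thm:main} hold for the model with identity links and mechanisms
\[
f_c(x)=g_c(x)+\sum_{s\in\Pa_c}a_{s,c}x_s,
\]
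for every law $\nu$ of the hidden input.
\end{theorem}

Both proofs proceed as follows. A sink of the competing graph is a Poisson mixture given all other counts. If it had a child in $\G$, conditioning on suitable earlier counts would produce a confounded pair with a backward model, against Theorem~\ref{thm:pair}. So the two graphs share a sink. Its floor is the left endpoint of its mixing measure, because conditioning reweights the hidden input without changing its support. The floor reveals the parents, and the sink can then be removed.

We record three consequences. The first contains \cite[Theorem 3]{qiao2023}, including the boundary case of zero immigration at non-roots.

\begin{corollary}\label{cor:linear}
Let $\M$ have identity links, the affine mechanisms of \eqref{eq:linear} and any $\nu$. Then no other model with identity links and affine mechanisms has the same observed law.
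\end{corollary}

\begin{corollary}\label{cor:process}
In a confounded nonlinear SHP, suppose that the model at each history satisfies the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:generic}. Then the law of the count sequence determines all functions $\psi_v\circ f_{v,t}$, and hence all instantaneous and lagged edges.
\end{corollary}

\begin{corollary}\label{cor:learning}
Let $\M$ have identity links and satisfy the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:generic}. Almost surely, $\G$ is the unique minimizer of \eqref{eq:score} for all large $n$.
\end{corollary}

\section{Examples}\label{sec:examples}

\paragraph{Hidden inputs.}
Suppose that $\Pr(U>u)\le e^{-ju\log u}$ for some $j>0$ and all $u\ge u_1$. Since $(\theta+1)u-ju\log u\le je^{(\theta+1)/j}$, integration of the tail gives $\E e^{\theta U}\le e^{\theta u_1}+\theta\exp(je^{(\theta+1)/j})$, so $\beta(U)\le1/j$. Hence $\beta(U)=0$ whenever $\log\Pr(U>u)/(u\log u)\to-\infty$. This is what we mean by tails lighter than Poisson, and it includes all bounded and sub-Gaussian inputs. With the exponential link it allows a hidden gain $e^{U}$ with an exponential or log-normal upper tail.

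If $U=\sum_j\gamma_jH_j$ is a finite sum of independent, nondegenerate hidden Poisson counts with positive weights, then $\beta(U)=\max_j\gamma_j$. In this case (C2) covers every edge that is stronger than the effect of any single hidden event.

\paragraph{Mechanisms.}
Tame functions are closed under sums, products, division by a nowhere vanishing tame function, and changes at finitely many points. They include $(1+k)^\gamma$, $e^{\gamma k}$ and $\log(1+k)$, and the sigmoid or softplus of an affine function. They also include every function that is eventually affine, and thus every section of a finite ReLU network. By (C3), the two alarms in the introduction are oriented correctly for every $\gamma>0$ and every law of the load.

\paragraph{An edge masked by a confounder.}
Let $U$ be uniform on $\{0,1\}$, $X\sim\Pois(1+U)$ and $Y\sim\Pois(1+\mathbf{1}\{X=0\}+\gamma U)$. Then $\operatorname{Cov}(X,Y)=\frac{\gamma}{4}-\frac34(e^{-1}+e^{-2})$, which vanishes for $\gamma=3(e^{-1}+e^{-2})$. Theorem~\ref{thm:main} still recovers the inhibitory edge and its floor $1+\mathbf{1}\{X=0\}$.

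\paragraph{Assumption~\ref{as:pos} cannot be dropped.}
Take Besag's auto-Poisson law \cite{besag1974}, $P(k,y)\propto q^{ky}/(k!\,y!)$ with $0<q<1$; see also \cite{bodik2023} for reversible Poisson pairs. Here $Y\mid X=k\sim\Pois(q^k)$, and
\[
\Pr(X=k)\propto\sum_{j\in\N}\frac{e^{q^j}}{j!}\,p(k;q^j).
\]
So $P$ is the law of a model $X\to Y$ with identity links, $f_X=0$, $f_Y(k)=q^k$, $U_Y=0$ and $U_X=q^J$, where $\Pr(J=j)\propto e^{q^j}/j!$. The edge satisfies all of (C1)--(C3), and both intensities are almost surely positive. Only the floor of $X$ is zero. Since $P$ is symmetric, it is also the law of a model $Y\to X$.

\section{Conclusion}

The instantaneous graph of a structural Hawkes process remains identifiable when linearity, faithfulness and causal sufficiency fail together. Light-tailed hidden inputs allow arbitrary mechanisms and unknown links, while the identity link allows arbitrary hidden inputs.

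Three questions are left open. We do not know whether a nonconstant exceptional function exists. If none does, Assumption~\ref{as:pos} alone suffices for the identity link. For other links, we do not know whether the threshold in (C2) is necessary. Finally, our hidden causes react to observed events only with a lag, so hidden mediators inside a bin are not covered.

\begin{thebibliography}{99}\small
\bibitem{aigner1968} D.~J. Aigner and S.~F. Chu. On estimating the industry production function. \emph{American Economic Review}, 58, 1968.
\bibitem{besag1974} J.~Besag. Spatial interaction and the statistical analysis of lattice systems. \emph{J. Royal Statistical Society B}, 36, 1974.
\bibitem{boas1954} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{bodik2023} J.~Bodik and V.~Chavez-Demoulin. Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.
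\bibitem{bremaud1996} P.~Br\'emaud and L.~Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Annals of Probability}, 24, 1996.
\bibitem{chamberlain1986} G.~Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics}, 32, 1986.
\bibitem{feller1943} W.~Feller. On a general class of ``contagious'' distributions. \emph{Annals of Mathematical Statistics}, 14, 1943.
\bibitem{fuchs1946} W.~H.~J. Fuchs. A generalization of Carlson's theorem. \emph{J. London Mathematical Society}, 21, 1946.
\bibitem{gao2026} P.~Gao, M.~Cai, and H.~Hara. Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098, 2026.
\bibitem{gnecco2021} N.~Gnecco, N.~Meinshausen, J.~Peters, and S.~Engelke. Causal discovery in heavy-tailed models. \emph{Annals of Statistics}, 49, 2021.
\bibitem{hawkes1971} A.~G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58, 1971.
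\bibitem{jin2026} S.~Jin and B.~Huang. Causal structure learning in Hawkes processes with complex latent confounder networks. In \emph{ICLR}, 2026. arXiv:2508.11727.
\bibitem{jung2026} J.~Jung and K.~Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.
\bibitem{kirchner2016} M.~Kirchner. Hawkes and INAR($\infty$) processes. \emph{Stochastic Processes and their Applications}, 126, 2016.
\bibitem{koosis1988} P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem{paninski2004} L.~Paninski. Maximum likelihood estimation of cascade point-process neural encoding models. \emph{Network: Computation in Neural Systems}, 15, 2004.
\bibitem{park2019} G.~Park and H.~Park. Identifiability of generalized hypergeometric distribution (GHD) directed acyclic graphical models. In \emph{AISTATS}, 2019.
\bibitem{park2015} G.~Park and G.~Raskutti. Learning large-scale Poisson DAG models based on overdispersion scoring. In \emph{NeurIPS}, 2015.
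\bibitem{prekopa1973} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.
\bibitem{qiao2023} J.~Qiao, R.~Cai, S.~Wu, Y.~Xiang, K.~Zhang, and Z.~Hao. Structural Hawkes processes for learning causal structure from discrete-time event sequences. In \emph{IJCAI}, 2023. arXiv:2305.05986.
\bibitem{qiao2024} J.~Qiao, Y.~Xiang, Z.~Chen, R.~Cai, and Z.~Hao. Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. In \emph{AAAI}, 2024.
\bibitem{qiao2026} J.~Qiao, Z.~Zeng, R.~Cai, Z.~Chen, and Z.~Hao. On the identifiability of Poisson branching structural causal model under latent confounding. In \emph{ICML}, 2026.
\bibitem{song2026} E.~Song, H.~Park, and G.~Park. Discrete score matching enables causal discovery from count data. arXiv:2609.39326, 2026.
\bibitem{xiang2024} Y.~Xiang, J.~Qiao, Z.~Liang, Z.~Zeng, R.~Cai, and Z.~Hao. On the identifiability of Poisson branching structural causal model using probability generating function. In \emph{NeurIPS}, 2024.
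\bibitem{zhang2009} K.~Zhang and A.~Hyv\"arinen. On the identifiability of the post-nonlinear causal model. In \emph{UAI}, 2009.
\bibitem{zhang2026} Y.~Zhang and H.~Li. Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838, 2026.
\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}

\section*{Supplementary Material}

Section~\ref{app:mix} collects two facts about Poisson mixtures. Theorem~\ref{thm:pair} is proved in Section~\ref{app:pair}, Theorems~\ref{thm:main} and~\ref{thm:generic} in Section~\ref{app:main}, and the corollaries in Section~\ref{app:cor}.

\section{Properties of Poisson Mixtures}\label{app:mix}

The first fact is classical \cite{feller1943}.

\begin{lemma}\label{lem:unique}
A finite measure $m$ on $[0,\infty)$ is determined by the numbers $q_k=\int p(k;\lambda)\,m(d\lambda)$, $k\in\N$. In particular, for a backward model, $\sum_ym_y$ is the law of $\Lambda$, and each $m_y$ is carried by $[\lambda_0,\infty)$.
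\end{lemma}

\begin{proof}
For $\tau\in[0,1]$ we have $\sum_k(1-\tau)^kq_k=\int e^{-\tau\lambda}m(d\lambda)$. The Laplace transform is analytic on $(0,\infty)$, so it is determined everywhere, and it determines $m$. For the second claim, $m_y$ has mass $\Pr(Y=y)$. Summing \eqref{eq:backward} over $y$ shows that $\sum_ym_y$ and the law of $\Lambda$ give the same numbers $q_k$.
\end{proof}

Let $L(q)=q\log(e/q)$. This function is increasing on $(0,1]$.

\begin{lemma}\label{lem:ratio}
For $k\in\N$ and $\lambda_0>0$ there is a constant $C$ such that every nonzero measure $m$ on $[\lambda_0,\infty)$ of mass at most one satisfies
\[
q_k\le Cq_{k+1}\qquad\text{and}\qquad q_{k+1}\le CL(q_k).
\]
\end{lemma}

\begin{proof}
We have $(k+1)q_{k+1}=\int\lambda p(k;\lambda)\,m(d\lambda)$, which is at least $\lambda_0q_k$. Also $\lambda p(k;\lambda)\le C_ke^{-\lambda/2}$ for a constant $C_k$. Splitting the integral at $\lambda=2\log(1/q_k)$ bounds it by $2q_k\log(1/q_k)+C_kq_k$.
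\end{proof}

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

\subsection{Proof of Part (i) by Tail Probabilities}

\begin{proof}
We may assume $\beta(U)<\infty$, so that $\E e^{\theta U}<\infty$ for all $\theta$. Fix $k$ with $\delta=|h(k+1)-h(k)|>0$, and put $a=\min\{h(k),h(k+1)\}$. Below, $C$ denotes constants that do not depend on $y$ or $\theta$. Let
\[
T_y(\lambda)=\sum_{j\ge y}p(j;\lambda),\qquad \sigma(\cdot)=\Pr(X=k,\,U\in\cdot),\qquad S(u)=\sigma([u,\infty)).
\]
Note that $S(0)>0$. For $r\ge a$ define
\[
Q_y(r)=\E\bigl[p(k;\Lambda)T_y(\psi(r+U))\bigr]=\int T_y(\psi(r+u))\,\sigma(du),
\]
and let $Q_y^+(r)$ be the same expectation with $p(k+1;\Lambda)$ in place of $p(k;\Lambda)$. All these numbers lie in $(0,1]$.

\medskip\noindent\emph{Step 1: the constraint imposed by a backward model.}
Lemma~\ref{lem:ratio}, applied to the measure $\E[T_y(\psi(r+U));\Lambda\in\cdot]$, gives
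\begin{equation}\label{eq:fwd}
Q_y(r)\le CQ_y^+(r),\qquad Q_y^+(r)\le CL(Q_y(r)).
\end{equation}
Next, $\Pr(X=k,Y\ge y)=Q_y(h(k))$ and $\Pr(X=k+1,Y\ge y)=Q_y^+(h(k+1))$. By Lemma~\ref{lem:unique}, we may apply Lemma~\ref{lem:ratio} to $\sum_{j\ge y}m_j$, and obtain
\begin{equation}\label{eq:bwd}
Q_y(h(k))\le CQ_y^+(h(k+1)),\qquad Q_y^+(h(k+1))\le CL(Q_y(h(k))).
\end{equation}
If $h(k)=a$, combine the first inequality of \eqref{eq:fwd} at $r=a+\delta$ with the second of \eqref{eq:bwd}. If $h(k+1)=a$, combine the first inequality of \eqref{eq:bwd} with the second of \eqref{eq:fwd} at $r=a$. In both cases,
\begin{equation}\label{eq:constraint}
Q_y(a+\delta)\le CL(Q_y(a))\qquad\text{for all }y\in\N.
\end{equation}

\medskip\noindent\emph{Step 2: thresholds with a prescribed slope.}
Put $\varphi_y(r)=\log T_y(\psi(r))$ for $r\ge a$. For $y\ge1$, the function $v\mapsto T_y(e^v)$ is the distribution function of the log-concave density $e^{yv-e^v}/(y-1)!$. The distribution function of a log-concave density is log-concave \cite{prekopa1973}. Composing with the concave functions $\log\lambda$ and $\log\psi(r)$ shows that $\log T_y$ and $\varphi_y$ are concave and increasing.

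With $Z\sim\Pois(\lambda)$, termwise differentiation gives
\[
\rho_y(\lambda):=\frac{\lambda T_y'(\lambda)}{T_y(\lambda)}=\E[Z\mid Z\ge y]-\lambda .
\]
Thus $\rho_0=0$ and $\rho_y(\lambda)\ge y-\lambda$. Given $Z\ge y$, the variable $Z-y$ has mass proportional to $\lambda^j/(y+j)!$ at $j$. Replacing $y$ by $y+1$ multiplies these weights by the decreasing factor $1/(y+j+1)$, which cannot increase the mean. Hence $\rho_{y+1}\le\rho_y+1$.

Let $\kappa=\psi'(a)/\psi(a)$. We have $\varphi_y'(r)=\rho_y(\psi(r))\,\psi'(r)/\psi(r)$, and $0<\psi'/\psi\le\kappa$ on $[a,\infty)$ by log-concavity. So, for fixed $r$, the sequence $\varphi_y'(r)$ starts at $0$, tends to infinity and has increments at most $\kappa$. Therefore, for every $r>a$ and $\theta>0$, there is $y\ge1$ with
\begin{equation}\label{eq:slope}
\theta\le\varphi_y'(r)\le\theta+\kappa.
\end{equation}

By the central limit theorem, $c_0=\inf_{y\ge1}T_y(y)>0$. If $\lambda\ge y$, then $T_y(\lambda)\ge c_0$. If $\lambda<y$, concavity gives
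\[
\log c_0\le\log T_y(\lambda)+(y-\lambda)\rho_y(\lambda)/\lambda\le\log T_y(\lambda)+\rho_y(\lambda)^2/\lambda .
\]
In either case, \eqref{eq:slope} implies
\begin{equation}\label{eq:height}
-\varphi_y(r)\le\log(1/c_0)+(\theta+\kappa)^2\,\psi(r)/\psi'(r)^2 .
\end{equation}

\medskip\noindent\emph{Step 3: a step of $h$ changes the tail by a large factor.}
Let $\theta\ge1$, $\theta'=\theta+\kappa+1$ and $D(\theta)=1+\log\E e^{(\theta'+1)U}$. The function $S(u)e^{\theta'u}$ is upper semicontinuous on $[0,\infty)$ and tends to $0$ at infinity. Let $u_0$ be a maximizer. By Markov's inequality,
\[
S(0)\le S(u_0)e^{\theta'u_0}\le e^{-u_0}\,\E e^{(\theta'+1)U}.
\]
It follows that
\begin{equation}\label{eq:u0}
u_0\le CD(\theta),\qquad \log(1/S(u_0))\le C\theta D(\theta).
\end{equation}
Put $r_0=a+\delta+u_0$, choose $y$ as in \eqref{eq:slope} for $r=r_0$, and write $\gamma=\varphi_y'(r_0)$. Since $\varphi_y$ is increasing,
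\begin{equation}\label{eq:lower}
Q_y(a+\delta)\ge e^{\varphi_y(r_0)}S(u_0).
\end{equation}

We split $Q_y(a)=\int e^{\varphi_y(a+u)}\sigma(du)$ at $u_0$. For $u\le u_0$, the slope of $\varphi_y$ on $[a+u,a+\delta+u]$ is at least $\theta$. This part of the integral is therefore at most $e^{-\theta\delta}Q_y(a+\delta)$. For $u>u_0$, the tangent at $r_0$ gives
\[
\varphi_y(a+u)\le\varphi_y(r_0)-\theta\delta+\gamma(u-u_0).
\]
By the choice of $u_0$ we have $S(u_0+v)\le S(u_0)e^{-\theta'v}$ for $v\ge0$. Since $\theta'-\gamma\ge1$,
\[
\int_{[u_0,\infty)}e^{\gamma(u-u_0)}\sigma(du)=S(u_0)+\gamma\int_0^\infty e^{\gamma v}S(u_0+v)\,dv\le(1+\gamma)S(u_0)\le\theta'S(u_0).
\]
Adding the two parts and using \eqref{eq:lower}, we obtain
\begin{equation}\label{eq:gain}
Q_y(a)\le\varepsilon\,Q_y(a+\delta),\qquad \varepsilon=(1+\theta')e^{-\theta\delta}.
\end{equation}

\medskip\noindent\emph{Step 4: comparison.}
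We claim that $\psi(r_0)/\psi'(r_0)^2\le C(1+u_0)$. If $U$ is bounded, then $S(u_0)>0$ confines $r_0$ to a fixed compact interval, on which this ratio is continuous. If $\psi$ is convex, the claim follows from $\psi(r_0)\le\psi(a)+(\delta+u_0)\psi'(r_0)$ and $\psi'(r_0)\ge\psi'(a)>0$. Together with \eqref{eq:height}, \eqref{eq:u0} and \eqref{eq:lower}, the claim yields
\[
\log\bigl(1/Q_y(a+\delta)\bigr)\le C\theta^2D(\theta).
\]
For large $\theta$ we have $\varepsilon\le1$. Insert \eqref{eq:gain} into \eqref{eq:constraint}, use that $L$ is increasing, and divide by $Q_y(a+\delta)$. This gives
\[
1\le C\varepsilon\bigl(1+\theta\delta+C\theta^2D(\theta)\bigr),
\]
so $e^{\theta\delta}\le C\theta^3D(\theta)$ for all large $\theta$. Hence $\delta\le\liminf_{\theta\to\infty}\theta^{-1}\log D(\theta)=\beta(U)$.
\end{proof}

\subsection{Proof of Parts (ii) and (iii) by Generating Functions}

We use two classical results \cite{boas1954,koosis1988}.
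\begin{enumerate}
\item[(F1)] If $\Phi\not\equiv0$ is bounded and holomorphic on a closed half-plane $\{\Re\zeta\ge R\}$, then $\int_{\mathbb{R}}(1+\eta^2)^{-1}\log|\Phi(R+i\eta)|\,d\eta>-\infty$.
\item[(F2)] If two nonzero entire functions of order at most one have the same zeros, counted with multiplicity, then their quotient is $e^{c_1+c_2z}$ for some constants $c_1,c_2$. This follows from Hadamard's factorization theorem.
\end{enumerate}
Throughout this subsection we write $z=x+i\eta$. The next lemma is a form of Carleman's uniqueness criterion, and we include a proof for completeness.

\begin{lemma}\label{lem:carleman}
Let $n_0\ge1$ be an integer, and let $H$ be holomorphic on $\{x>n_0\}$ with $|H(z)|\le C^xx^{2x}$ there. If $H(k)=0$ for all integers $k>n_0$, then $H\equiv0$.
\end{lemma}

\begin{proof}
The function $G(z)=H(z)/(z^2\sin\pi z)$ is holomorphic on $\{x>n_0\}$. For $x\in\{n_0+\frac12,n_0+\frac32,\dots\}$ and $\Re\zeta>0$, put
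\[
\Phi(\zeta)=\int_{\mathbb{R}}G(x+i\eta)\,\zeta^{-2(x+i\eta)}\,d\eta .
\]
On the line of integration, $|\sin\pi z|=\cosh\pi\eta$ and $|\zeta^{-2z}|\le|\zeta|^{-2x}e^{\pi|\eta|}$. So $\Phi$ is holomorphic and
\[
|\Phi(\zeta)|\le2\pi\bigl(Cx^2/|\zeta|^2\bigr)^x .
\]
Between two such lines the integrand is $O(\eta^{-2})$, uniformly in $x$, as $|\eta|\to\infty$. By Cauchy's theorem, $\Phi$ does not depend on the choice of $x$.

For large $|\zeta|$, take the largest admissible $x\le|\zeta|/\sqrt{eC}$. This gives $|\Phi(\zeta)|\le2\pi\exp(1-|\zeta|/\sqrt{eC})$. By (F1), applied with a large $R$, we conclude that $\Phi\equiv0$. Now fix $x$. For real $v$, the function $e^{vx}\Phi(e^{v/2})$ is the Fourier transform of the continuous integrable function $\eta\mapsto G(x+i\eta)$. Hence $G$ vanishes on a vertical line, and $H\equiv0$.
\end{proof}

For a finite measure $m$ on $[\lambda_0,\infty)$, we call $m^*(z)=\int\lambda^ze^{-\lambda}m(d\lambda)$ its \emph{transform}. It is an entire function and satisfies
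\begin{equation}\label{eq:growth}
|m^*(z)|\le Cx^x\quad(x\ge1),\qquad |m^*(z)|\le C^{1+|x|}\quad(x\le1).
\end{equation}
In particular, it has order at most one. If $m\ne0$ and $\ell$ is the smallest point of its support, then
\begin{equation}\label{eq:edge}
\lim_{x\to-\infty}x^{-1}\log m^*(x)=\log\ell,
\end{equation}
because the $L^j$ norms of $1/\lambda$ under $e^{-\lambda}m(d\lambda)$ converge to its essential supremum $1/\ell$ as $j\to\infty$.

Let $h$ be exceptional. Fix a confounded pair with the identity link and mechanism $h$, together with a backward model. Define the transforms
\[
N_j(z)=\E\bigl[\Lambda^ze^{-\Lambda}U^je^{-U}\bigr],\qquad M_y(z)=y!\,m_y^*(z).
\]
Computing $k!\,y!\Pr(X=k,Y=y)$ from both \eqref{eq:pair} and \eqref{eq:backward} gives
\begin{equation}\label{eq:MN}
M_y(k)=e^{-h(k)}\sum_{j=0}^y\binom yj h(k)^{y-j}N_j(k),\qquad k,y\in\N.
\end{equation}
For $0\le\tau<1$, define the generating functions
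\[
A_\tau(z)=\sum_{j}\frac{(1-\tau)^j}{j!}N_j(z)=\E\bigl[\Lambda^ze^{-\Lambda}e^{-\tau U}\bigr],\qquad
B_\tau(z)=\sum_y\frac{(1-\tau)^y}{y!}M_y(z).
\]
Both series converge absolutely. They are the transforms of $\E[e^{-\tau U};\Lambda\in\cdot]$ and of $\sum_y(1-\tau)^ym_y$. By Lemma~\ref{lem:unique}, both measures have the same null sets as the law of $\Lambda$, and both equal that law when $\tau=0$. The quotient $R_\tau=B_\tau/A_\tau$ is meromorphic on $\mathbb{C}$ and positive on $\mathbb{R}$. By \eqref{eq:MN} and \eqref{eq:edge},
\begin{equation}\label{eq:R}
R_0\equiv1,\qquad R_\tau(k)=e^{-\tau h(k)}\quad(k\in\N),\qquad \lim_{x\to-\infty}x^{-1}\log R_\tau(x)=0 .
\end{equation}

\begin{proof}[Proof of (ii)]
Let $h$ be tame, with $n_0,F_1,F_2$ as in Definition~\ref{def:notions}. For $y\in\N$, consider
\[
H_y=F_2^{\,y}M_yN_0-M_0\sum_{j=0}^y\binom yjF_1^{\,y-j}F_2^{\,j}N_j\qquad\text{on }\{x>n_0\}.
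\]
By \eqref{eq:MN} and its special case $M_0(k)=e^{-h(k)}N_0(k)$, this function vanishes at all integers $k>n_0$. Each of its terms is a bounded function times a product of two transforms. So \eqref{eq:growth} and Lemma~\ref{lem:carleman} give $H_y\equiv0$.

Take an open disc in $\{x>n_0\}$ on which $F_2$, $N_0$ and $A_0$ have no zeros, and put $F=F_1/F_2$. Multiply the identity $H_y=0$ by $(1-\tau)^y/(y!\,F_2^{\,y}N_0)$ and sum over $y$. On the disc we obtain
\[
B_\tau=(M_0/N_0)\,e^{(1-\tau)F}A_\tau .
\]
At $\tau=0$ this reads $(M_0/N_0)e^F=1$. Hence $R_\tau=e^{-\tau F}$ on the disc. By the identity theorem,
\[
R_{1/2}=(R_{1/(2n)})^n\qquad\text{on }\mathbb{C},\text{ for every }n\ge1 .
\]
The order of any zero or pole of $R_{1/2}$ is thus divisible by every $n$, so there are no zeros or poles. By (F2), $R_{1/2}(z)=e^{c_1+c_2z}$. Positivity on $\mathbb{R}$ makes $c_2$ real, and the limit in \eqref{eq:R} gives $c_2=0$. Therefore $e^{-h(k)/2}=R_{1/2}(k)$ is constant on all of $\N$.
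\end{proof}

\begin{proof}[Proof of (iii)]
Let $\tilde A_\tau,\tilde B_\tau,\tilde R_\tau$ be the functions above for the exceptional function $k\mapsto h(k)+ak$. They may come from a different law of $(\Lambda,U)$. By \eqref{eq:R}, the entire function
\[
\tilde B_{1/2}(z)A_{1/2}(z)-e^{-az/2}\tilde A_{1/2}(z)B_{1/2}(z)
\]
vanishes on $\N$. By \eqref{eq:growth} and Lemma~\ref{lem:carleman}, it vanishes identically. So $\tilde R_{1/2}(x)=e^{-ax/2}R_{1/2}(x)$ for all real $x$. The limit in \eqref{eq:R} holds for both quotients, which forces $a=0$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:generic}}\label{app:main}

Call an edge $s\to c$ \emph{orientable} if it satisfies (C1) or (C2), or if $\psi_c$ is the identity and the edge has a section that is not exceptional. By Theorem~\ref{thm:pair}(ii), every edge in Theorem~\ref{thm:main} is orientable.

In the setting of Theorem~\ref{thm:generic}, fix an edge $s\to c$ and let $h(k)=g_c(k,0)$, where all other parents have count zero. By Theorem~\ref{thm:pair}(iii), the function $k\mapsto h(k)+ak$ is exceptional for at most one $a\ge0$. Let $a^*_{s,c}$ be that value, or $0$ if there is none. For $a_{s,c}\ne a^*_{s,c}$, the section $f_c(\cdot,0)$ is not exceptional, and in particular it is not constant. So $f$ defines a model with graph $\G$ whose edges are all orientable. Assumption~\ref{as:pos} holds because $g_v>0$.

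It therefore suffices to prove the conclusions of Theorem~\ref{thm:main} for models that satisfy Assumption~\ref{as:pos} and have only orientable edges.

Call a type $s$ \emph{Poisson-mixed} if, for each $w\in\N^{\V\setminus s}$, there is a finite measure $m_w$ on $[0,\infty)$ with
\[
\Pr(X_s=k,\,X_{\V\setminus s}=w)=\int p(k;\lambda)\,m_w(d\lambda),\qquad k\in\N .
\]
This is a property of the observed law, and the measures $m_w$ are unique by Lemma~\ref{lem:unique}.

\begin{lemma}\label{lem:sink}
In every model, each sink is Poisson-mixed. If Assumption~\ref{as:pos} holds and all edges are orientable, then each Poisson-mixed type is a sink.
\end{lemma}

\begin{proof}
For a set $\W\subseteq\V$ that contains the parents of all its members, and for $w\in\N^{\W}$, write
\[
\omega_w(u)=\prod_{v\in\W}p\bigl(w_v;\psi_v(f_v(w_{\Pa_v})+u_v)\bigr).
\]
This is the probability of $X_{\W}=w$ given the hidden input $u$. If $s$ is a sink, take $\W=\V\setminus s$. By \eqref{eq:law}, $s$ is Poisson-mixed, and
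\begin{equation}\label{eq:image}
m_w\text{ is the image of }\omega_w(u)\,\nu(du)\text{ under }u\mapsto\psi_s(f_s(w_{\Pa_s})+u_s).
\end{equation}

Conversely, suppose that $s$ is Poisson-mixed and has a child. Fix a topological order, let $c$ be the first child of $s$, and let $\W$ consist of the types other than $s$ that precede $c$. No member of $\W$ is a child of $s$. Hence $\W$ contains the parents of its members, and also $\Pa_s$ and $\Pa_c\setminus s$.

Choose $w\in\N^{\W}$ so that the section $h=f_c(\cdot,w_{\Pa_c\setminus s})$ witnesses orientability. That is, $h$ is nonconstant under (C1), has a step of absolute size greater than $\beta(U_c)$ under (C2), and is not exceptional in the remaining case. Summing \eqref{eq:law} over the types after $c$, in reverse order, gives
\[
\Pr(X_{\W}=w,X_s=k,X_c=y)=\int p\bigl(k;\psi_s(f_s(w_{\Pa_s})+u_s)\bigr)\,p\bigl(y;\psi_c(h(k)+u_c)\bigr)\,\omega_w(u)\,\nu(du).
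\]
By Assumption~\ref{as:pos}, $\Pr(X_{\W}=w)>0$. Conditionally on this event, $(X_s,X_c)$ is a confounded pair with link $\psi_c$, mechanism $h$, input $U=U_c$ and
\[
\Lambda=\psi_s(f_s(w_{\Pa_s})+U_s)\ge b_s(w_{\Pa_s})>0 .
\]
The conditional law of the hidden input has a bounded density with respect to $\nu$. So conditioning preserves boundedness of $U_c$ and does not increase its tail index.

Now sum the mixing measures of $s$ over the counts of the types after $c$, and divide by $\Pr(X_{\W}=w)$. The result is a backward model for this pair. Under (C1) or (C2) this contradicts Theorem~\ref{thm:pair}(i), since $\psi_c(h(k))>0$ by Assumption~\ref{as:pos} and a bounded input has tail index $0$. In the remaining case it contradicts the choice of $h$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:generic}]
\emph{The graph and the floors.} We use induction on $|\V|$, the case $\V=\emptyset$ being trivial. Let $s$ be a sink of $\hat\G$. By Lemma~\ref{lem:sink}, it is Poisson-mixed, and so it is also a sink of $\G$. Deleting $s$ from $\M$ and $\hat\M$ gives two models on $\V\setminus s$ with the same law. The first still satisfies Assumption~\ref{as:pos} and has only orientable edges. By induction, the two graphs agree on $\V\setminus s$, and $\hat b_v=b_v>0$ for $v\ne s$.

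Fix $w\in\N^{\V\setminus s}$. The weights $\omega_w$ and $\hat\omega_w$ of the two models are then strictly positive. So $u_s$ has essential infimum $0$ under both $\omega_w\nu$ and $\hat\omega_w\hat\nu$. The links are continuous and increasing, so \eqref{eq:image}, applied to each model, gives
\begin{equation}\label{eq:floor}
b_s(w_{\Pa_s})=\min\operatorname{supp}m_w=\hat b_s(w_{\widehat{\Pa}_s}).
\end{equation}
The links are also injective. In each model, the parents of $s$ are therefore exactly the coordinates of $w$ on which \eqref{eq:floor} depends. Thus $\widehat{\Pa}_s=\Pa_s$ and $\hat b_s=b_s$, which completes the induction.

\emph{The mechanisms and the hidden input.} Suppose that $\hat\psi=\psi$. Then $\hat f=f$ by injectivity. We show that, for any fixed $(\G,\psi,f)$, the right-hand side of \eqref{eq:law} determines $\nu$ among all finite measures on $[0,\infty)^{\V}$. Again we use induction on $|\V|$. For $\V=\emptyset$, the right-hand side is the total mass. Otherwise let $s$ be a sink. By Lemma~\ref{lem:unique} and the injectivity in $u_s$ of the map in \eqref{eq:image}, the numbers
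\[
\int\mathbf{1}\{u_s\in E\}\,\omega_w(u)\,\nu(du)
\]
are determined for all $w\in\N^{\V\setminus s}$ and all Borel sets $E$. For fixed $E$, they form the right-hand side of \eqref{eq:law} on $\V\setminus s$ for the finite measure $\nu(\cdot\times E)$. By induction, that measure is determined. So $\nu$ is determined on rectangles, and hence everywhere.
\end{proof}

\section{Proof of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Every section is affine and nonconstant, so none is exceptional, by Theorem~\ref{thm:pair}(ii). Assumption~\ref{as:pos} may fail, but every floor is positive when all parent counts are at least one. In the proof of Lemma~\ref{lem:sink}, take $w=(1,\dots,1)$. Then $\Pr(X_{\W}=w)>0$ and $b_s(w_{\Pa_s})>0$. These are the only uses of Assumption~\ref{as:pos} in the case of a non-exceptional section, so the lemma holds.

We now repeat the first induction of Section~\ref{app:main}. By the induction hypothesis, $\hat f_v=f_v$ for $v\ne s$. Hence $\omega_w$ and $\hat\omega_w$ are strictly positive for $w\in\{1,2,\dots\}^{\V\setminus s}$, and \eqref{eq:floor} holds on this set. Two affine functions that agree on it are equal, so $\hat f_s=f_s$. Finally, the argument for $\hat\nu=\nu$ did not use Assumption~\ref{as:pos}.
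\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:process}]
By Assumption~\ref{as:pos} and induction on $t$, every history $\xi$ has positive probability. The law of the sequence therefore determines the observed law of the model at $\xi$. By Theorem~\ref{thm:main} or~\ref{thm:generic}, it determines $\psi_v\circ f_{v,t}(\cdot,\xi)$ for every $\xi$. Since $\psi_v$ is injective, the functions $f_{v,t}$ and $\psi_v\circ f_{v,t}$ depend on the same current and past counts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Let $P$ be the true law and $d(\mathcal{H})=\inf_{P'\in\mathcal{P}(\mathcal{H})}\|P-P'\|_2$. We first show that $d(\mathcal{H})=0$ implies $\G\subseteq\mathcal{H}$.

Take models with laws in $\mathcal{P}(\mathcal{H})$ that converge to $P$, and view their mechanisms as functions of the parents in $\mathcal{H}$. Along a subsequence, the mechanisms converge pointwise to functions $\hat f_v$ with values in $[0,\infty]$. Along a further subsequence, the laws of the hidden inputs converge weakly to a probability measure $\hat\nu$ on the compact space $[0,\infty]^{\V}$. With $p(k;\infty)=0$, the function $(r,u)\mapsto p(k;r+u)$ is continuous on $[0,\infty]^2$, and hence uniformly continuous. So \eqref{eq:law} passes to the limit and represents $P$ in terms of $\hat f$ and $\hat\nu$.

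Since $P$ is positive everywhere, $\hat f$ is finite. The integrand in \eqref{eq:law}, summed over $x$, equals $1$ if all coordinates of $u$ are finite and $0$ otherwise. Since $P$ has total mass one, $\hat\nu$ is carried by $[0,\infty)^{\V}$. Move the essential infimum of each input into its mechanism, and delete the edges on which the mechanisms do not depend. This gives a model with law $P$ whose graph is a subgraph of $\mathcal{H}$. By Theorem~\ref{thm:main} or~\ref{thm:generic}, that graph is $\G$.

Next let $e_n=\|P_n-P\|_2$. We have $\E e_n^2\le1/n$, and changing one observation changes $e_n$ by at most $\sqrt2/n$. The bounded differences inequality gives $\Pr(e_n\ge n^{-1/2}+r)\le e^{-nr^2}$ for $r>0$. By the Borel--Cantelli lemma, almost surely $e_n<n^{-1/4}$ for all large $n$. For such $n$,
\[
\mathcal{S}_n(\G)<n^{-1/4}(|\G|+1).
\]
A strict supergraph of $\G$ has score at least $n^{-1/4}(|\G|+1)$. A DAG $\mathcal{H}$ that does not contain $\G$ has score at least $d(\mathcal{H})-e_n$, which tends to a positive limit. There are finitely many DAGs on $\V$, so $\G$ is eventually the unique minimizer.
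\end{proof}

\end{document}
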